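# Local Relaxation Hierarchies at Weak Coupling: Sharp Rates and Lower Bounds Beyond One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxations based on locally consistent marginals give lower bounds to quantum ground state energies. Lin, Rivera Cardoso and Bondesan proved that on weakly-interacting chains their error decays exponentially in the cluster size $t$, which yields a polynomial-time algorithm. They expected the restriction to chains to be removable. We show that exponential decay in $t$ fails beyond one dimension, even when all subsets of $t$ sites are used as clusters.

For weak perturbations of gapped separable Hamiltonians, with bounded degree, local dimension and on-site norm, a cluster family reproduces perturbation theory through order $2r$ for all perturbations if and only if every ball of radius $r$ lies in a cluster. At sufficiently small coupling $\lambda$, the worst-case error per site is $\Theta(\lambda)^{(D!\,t)^{1/D}+O(1)}$ on $\mathbb Z^D$, and only inverse polynomial in $t$ on complete trees. The lower bounds hold for explicit gapped qubit Hamiltonians that are not translation invariant. A lower bound $\lambda^{O(t^{1/D})}$ also holds within a translation-invariant family, with one coupling chosen depending on $t$. In contrast, a moment relaxation of polynomial size suffices at weak coupling on every bounded-degree graph.

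## 1 Introduction

A trial state bounds the ground state energy $E_0$ of a local Hamiltonian from above. To bound it from below, one can minimise the energy over density matrices on small clusters that are only required to agree on their overlaps. This idea goes back to Anderson [And51]. Clusters of $t$ sites lead to a semidefinite program with matrices of dimension exponential in $t$, so the value of the method depends on how fast its error decreases with $t$.

On any chain the error per site is $O(1/t)$ [FFS24, LRB26], and numerical work finds faster convergence for particular models [KSDN24]. Lin, Rivera Cardoso and Bondesan [LRB26, Theorem 3] proved the bound $c(\lambda)e^{-t/8}$ for chains obtained by adding a perturbation of small strength $\lambda$ to a gapped separable Hamiltonian. Precision $\epsilon$ is then reached with matrices of dimension $\mathrm{poly}(1/\epsilon)$. They attribute the restriction to chains to their proof and not to the relaxation, and they propose higher dimensions as an open problem.

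Their expectation is natural. The order-$k$ term of $E_0$ involves only connected sets of at most $k+1$ sites, which is why perturbation theory runs in polynomial time on every bounded-degree graph [BDL08]. A relaxation containing all these sets might be expected to do equally well. We show that it does not, and we determine which clusters it needs.

### 1.1 Contributions and related work

**Lower bounds beyond chains.** If a ball of radius $r$ is not contained in any single cluster, the relaxation can be wrong at order $\lambda^{2r}$, whatever other clusters it has (Theorem 1). It follows that precision $\epsilon$ per site can require clusters of $\Omega(\log^D(1/\epsilon))$ sites on $\mathbb Z^D$ and of $\epsilon^{-\Omega(1)}$ sites on trees, at any fixed small coupling (Theorem 3). The marginals then have superpolynomial dimension, except when $D=1$. The message passing algorithms of [LRB26] return values below the relaxed optimum, so these bounds apply to them after any number of iterations. Assuming translation invariance does not restore a uniform exponential rate (Theorem 4). We know of no earlier lower bounds of this kind.

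**The exact order of perturbation theory.** Conversely, if the clusters contain all balls of radius $r$, the error per site at weak coupling is $O(\lambda)^{2r+1}$ on every bounded-degree graph (Theorem 2). For intervals of $t$ sites on a chain we obtain $O(\lambda)^t$. This improves the rate of [LRB26] for small $\lambda$, and the exponent is optimal for even $t$.

The proof starts from the Kirkwood–Thomas expansion [KT83, Yar04, BDL08]. It also uses an idea of Hastings [Has22]: operators that annihilate the ground state up to an error $\lambda^p$ should certify its energy up to $\lambda^{2p}$. He carried this out through third order for transverse-field Ising models in the sum-of-squares hierarchy. We obtain the doubling at all orders while controlling supports. We do not address his conjecture on the optimal degree.

**Comparison with moment relaxations.** It is noted in [LRB26] that little is known about how higher levels of the marginal and Lasserre hierarchies compare. We show that at weak coupling a fragment of the Lasserre hierarchy of size $n\,2^{O(k)}$ has error $O(\lambda)^{k+1}$ per site. On binary trees, the marginal hierarchy can need level $2^{\Omega(k)}$ to match it. Convergence rates of the Lasserre hierarchy for general Pauli Hamiltonians are studied in [KLM26, ABRB26].

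### 1.2 Organisation

Section 2 defines the Hamiltonians and the relaxations. Section 3 states the results and explains the ideas behind them, and Section 4 lists open questions. The proofs of the theorems are in Appendix A.

## 2 Weak interactions and locally consistent marginals

### 2.1 Hamiltonians

Let $G=(V,E)$ be a graph with $n$ sites and maximum degree at most $\Delta$, with a $d$-dimensional system on each site. We write $B_r(x)$ for the set of sites within distance $r$ of $x$. An *$m$-animal* is a connected set of at most $m+1$ sites. The union of an $m$-animal and an $m'$-animal that intersect is an $(m+m')$-animal.

**Definition 1 (Admissible Hamiltonian).** A Hamiltonian
$$H=H_0+\lambda\sum_{e\in E}v_e,\qquad H_0=\sum_{x\in V}h_x,$$
is *admissible* if $\|v_e\|\le1$ and each $h_x$ has a simple eigenvalue $0$, with all its other eigenvalues in $[1,h_*]$.

On a chain, this is the class considered in [LRB26, Theorem 3].

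### 2.2 Relaxations

A *cluster family* $\mathcal C$ is a collection of subsets of $V$ such that every site and every edge lies in one of them.

**Definition 2 (Marginal relaxation).** The value $f^*_{\mathcal C}$ is the minimum energy over families of density matrices $(\mu_S)_{S\in\mathcal C}$ in which any two members have the same marginal on the intersection of their clusters. We write $f_t^*$ when $\mathcal C$ consists of all subsets of $t\ge2$ sites.

Every family with clusters of at most $t$ sites satisfies $f^*_{\mathcal C}\le f_t^*\le E_0$. A lower bound on $E_0-f_t^*$ therefore covers every choice of such clusters.

**Definition 3 (Depth).** A cluster family has *depth at least $2r$* if every ball $B_r(z)$ lies in a cluster. It has *depth at least $2r+1$* if every set $B_r(z)\cup\{y\}$ with $y\in B_{r+1}(z)$ lies in a cluster.

For example, the intervals of $t$ sites on a chain have depth at least $t-1$.

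**Definition 4 (Connected moment relaxation).** Let $\mathcal P_k$ be the span of the operators supported on $k$-animals. The value $g_k^*$ is the minimum of $\omega(H)$ over linear functionals $\omega$ with $\omega(\mathbf 1)=1$ and $\omega(P^\dagger P)\ge0$ for all $P\in\mathcal P_k$.

Clearly $g_k^*\le E_0$. For fixed $d$ and $\Delta$, this is a semidefinite program with one matrix of dimension $n\,2^{O(k)}$. That matrix is a submatrix of the Lasserre moment matrix indexed by all operators on at most $k+1$ sites.

## 3 Accuracy of the relaxations

### 3.1 Lower bounds from uncovered balls

**Theorem 1.** *Let $0<\lambda\le1/(4\Delta)$ and $r\ge1$. Suppose that $G$ has $m$ disjoint balls of radius $r$, none of which lies in a cluster of $\mathcal C$. Then there is an admissible qubit Hamiltonian, with a unique ground state and gap at least $1/2$, such that*
$$E_0-f^*_{\mathcal C}\ge m\,(\lambda/3)^{2r}.$$
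*It has $h_*=1$, and its terms $h_x$ and $v_e$ depend only on the balls.*

On each ball we place an XX model in a strong field, with the field reversed at the centre. The ground state consists of one particle bound to the centre. Every cluster misses some site of the ball, and the particle is at that site with probability at least $(\lambda/3)^{2r}$. In that event the cluster looks empty. We can therefore subtract a multiple of the empty state from the ground state and keep all cluster marginals positive. The empty state is excited, so the subtraction lowers the energy.

The mechanism resembles the Reeh–Schlieder property [RS61]: an excited state can be prepared from the ground state by an operation outside the observed region.

### 3.2 A matching upper bound

**Theorem 2.** *There is a constant $A=A(d,\Delta,h_*)$ such that the following hold for every admissible Hamiltonian with $0<\lambda\le1/A$ and every $k\ge1$.*

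1. *If $\mathcal C$ has depth at least $k$, then $E_0-f^*_{\mathcal C}\le n(A\lambda)^{k+1}$.*
2. *$E_0-g_k^*\le n(A\lambda)^{k+1}$.*

We write $H$, up to a constant, as a quadratic form in operators $O_x$ that annihilate an eigenvector. The order-$i$ part of $O_x$ is supported on $i$-animals containing $x$. Cutting each $O_x$ off at radius $r$ would only give an error of order $\lambda^{r+1}$. Instead we keep all products of total order at most $k$. These are supported on unions of a ball and an animal, which fit inside clusters, and the Cauchy–Schwarz inequality absorbs the cross terms.

Say that $\mathcal C$ *reproduces order $k$* if $E_0-f^*_{\mathcal C}=o(\lambda^k)$ as $\lambda\to0$, for every fixed admissible choice of the $h_x$ and $v_e$. Theorem 1 with $m=1$ and Theorem 2 give a characterisation.

**Corollary 1.** *For $r\ge1$, a cluster family reproduces order $2r$ if and only if every ball of radius $r$ lies in a cluster.*

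On the square lattice, sixth order thus requires clusters of 25 sites, although sixth-order perturbation theory involves at most 7 sites at a time.

Let $\mathrm{vol}(r)=\max_x|B_r(x)|$, and let $r(t)$ be the least $r$ with $\mathrm{vol}(r)>t$.

**Corollary 2.** *Let $G$ be connected and vertex-transitive, $2\le t<n$, and $r=r(t)$. Let $\varepsilon_t$ be the supremum of $(E_0-f_t^*)/n$ over admissible Hamiltonians with coupling $\lambda$ and local dimension at most $d$. If $\lambda$ is below a threshold depending only on $d,\Delta,h_*$, then*
$$\Big(\frac{\lambda}{3(\Delta+1)}\Big)^{2r}\le\varepsilon_t\le\begin{cases}(A\lambda)^{2r}&\text{if }t>\mathrm{vol}(r-1),\\ (A\lambda)^{2r-1}&\text{if }t=\mathrm{vol}(r-1).\end{cases}$$

Indeed, a maximal family of disjoint balls of radius $r$ has at least $n/\mathrm{vol}(2r)\ge n(\Delta+1)^{-2r}$ members. The subsets of $t$ sites have depth at least $2r-1$ in the first case and $2r-2$ in the second.

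### 3.3 Lattices and trees

The Hamiltonian in the lower bound can be chosen independently of $t$.

**Theorem 3.**

1. *Let $0<\lambda\le1/(8D)$. There is an admissible qubit Hamiltonian on $\mathbb Z^D$ whose restrictions to the boxes $[1,L]^D$ satisfy, for every $t\ge2$,*
$$\liminf_{L\to\infty}\frac{E_0-f_t^*}{n}\ge(c_D\lambda)^{2r(t)},\qquad 2r(t)=(D!\,t)^{1/D}+O(1).$$
*Here $c_D>0$ and the $O(1)$ bound depend only on $D$.*

2. *Let $b\ge2$ and $0<\lambda\le1/(8\sqrt b)$. On the complete $b$-ary trees of height $L$ there are admissible qubit Hamiltonians, with unique ground states and gap at least $1/2$, such that for every $t\ge2$,*
$$\liminf_{L\to\infty}\frac{E_0-f_t^*}{n}\ge\frac15\Big(\frac\lambda4\Big)^4\,t^{-2\log_b(4/\lambda)}.$$

For small $\lambda$, Theorem 2 gives the upper bounds $(A\lambda)^{2r(t)-1}$ on $\mathbb Z^D$ and $O(t^{-2\log_b(1/(A\lambda))})$ on these trees. Both lower bounds are therefore sharp up to a prefactor and the constant multiplying $\lambda$.

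On trees, a gap can be of almost no help. Every admissible Hamiltonian on a $b$-ary tree has error per site at most $2\lambda b/t$, at any coupling. To see this, repeatedly cut off a subtree with between $t/b$ and $t$ sites, and use the product of the optimal marginals on the pieces as a trial state. At $\lambda=1/(8\sqrt b)$, the exponent in Theorem 3 is $1+10/\log_2b$, which approaches this trivial rate as $b$ grows. Yet the gap of those Hamiltonians stays at least $1/2$ as the coupling is turned off.

### 3.4 Translation-invariant Hamiltonians

The examples above have distinguished sites. A bound that is uniform over weak perturbations, as in [LRB26], fails even without them.

**Theorem 4.** *For each $D\ge2$ there are a constant $C$ and a translation-invariant family $H_0+\lambda W_1+\kappa W_2$ on $\mathbb Z^D$, of fixed local dimension, with the following properties. The term $H_0$ is as in Definition 1, and $W_1,W_2$ consist of bounded one- and two-site terms of Euclidean range at most $\sqrt2$. For every $0<\lambda\le2^{-D-1}$ and $t\ge2$ there is a $\kappa\in(0,\lambda]$ such that the restrictions to $[1,L]^D$ satisfy*
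$$\liminf_{L\to\infty}\frac{E_0-f_t^*}{n}\ge\lambda^{Ct^{1/D}}.$$

The difficulty is that a particle seen outside a cluster no longer reveals where it was created. We use particles that travel along straight lines and split. Intersecting the lines recovers the point of creation from the positions of the final fragments.

## 4 Discussion and future work

At weak coupling, the worst-case error of a marginal relaxation is exponential in the radius of the balls that its clusters contain, while its size is exponential in their volume. Radius and volume are proportional on a chain, which accounts for the polynomial guarantee of [LRB26]. On higher-dimensional lattices and on trees, a polynomial guarantee needs further constraints. Positivity on sums of operators from different clusters, as in Definition 4, is enough.

Our examples are constructed for the purpose, and we prove no lower bound for standard models such as the transverse-field Ising model. In Theorem 4 the coupling $\kappa$ depends on $t$, and we do not know whether one translation-invariant Hamiltonian can serve for all $t$. The exact exponent in the second case of Corollary 2 also remains open.

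## A Proofs of theorems

### A.1 Proof of Theorem 1

A *pseudo-state* on a set $\Lambda$ of sites is a Hermitian operator of unit trace whose marginal on $S\cap\Lambda$ is positive semidefinite for every cluster $S$. The marginals of a pseudo-state on $V$ are feasible for the relaxation. A tensor product of pseudo-states on disjoint sets is again a pseudo-state.

A *cell* is a connected set $\Lambda$ with a root $o$. Let $J$ be the adjacency matrix of the graph induced on $\Lambda$, and let $|y|$ be the distance from $o$ to $y$ in that graph. With $a_x=|0\rangle\langle1|_x$ and $n_x=a_x^\dagger a_x$, define
$$H_\Lambda=(\mathbf 1-n_o)+\sum_{x\in\Lambda\setminus\{o\}}n_x-\lambda\sum_{x,y\in\Lambda}J_{xy}\,a_x^\dagger a_y .$$
This Hamiltonian is admissible with $h_*=1$.

**Lemma 1.** *If $\lambda\|J\|\le1/4$, then $H_\Lambda$ has a unique ground state and gap at least $1/2$. Some pseudo-state on $\Lambda$ has energy below the ground state energy by at least*
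$$\frac78\min_{S\in\mathcal C}\sum_{y\in\Lambda\setminus S}(4\lambda/9)^{2|y|}.$$

*Proof.* The number $N=\sum_xn_x$ is conserved. Since $\|J\|\mathbf 1-J\succeq0$, we have $\sum J_{xy}a_x^\dagger a_y\preceq\|J\|N$, and so
$$H_\Lambda\succeq\mathbf 1+\tfrac34N-2n_o.$$
States with $N\ge2$ therefore have energy at least $1/2$. The empty state $|\varnothing\rangle$ has energy $1$.

For $N=1$, the Hamiltonian is the matrix $2(\mathbf 1-|o\rangle\langle o|)-\lambda J$. Its lowest eigenvalue $E_\Lambda$ lies in $[-1/4,0]$, and the others are at least $7/4$. This proves the first claim.

By the Perron–Frobenius theorem, the normalised lowest eigenvector $u$ can be taken positive. From $0\ge E_\Lambda\ge2(1-u_o^2)-1/4$ we get $u_o^2\ge7/8$. For $y\ne o$, the eigenvalue equation reads $(2-E_\Lambda)u_y=\lambda\sum_zJ_{yz}u_z$. Applying it along a shortest path gives
$$u_y\ge(4\lambda/9)^{|y|}u_o. \tag{1}$$

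Let $u_S$ be the restriction of $u$ to $S\cap\Lambda$. The ground state has marginal
$$|u_S\rangle\langle u_S|+\Big(\sum_{y\in\Lambda\setminus S}u_y^2\Big)|\varnothing\rangle\langle\varnothing|$$
on $S\cap\Lambda$. Let $p$ be the minimum of the bracket over all clusters. Then $p<1$, because $o$ lies in a cluster. Hence
$$\rho=\frac{|u\rangle\langle u|-p\,|\varnothing\rangle\langle\varnothing|}{1-p}$$
is a pseudo-state. Its energy is $(E_\Lambda-p)/(1-p)\le E_\Lambda-p$, and (1) gives the required bound on $p$. ∎

Given disjoint cells, put $H_\Lambda$ on each of them, $h_x=n_x$ on all other sites, and $v_e=0$ on all other edges. The cells do not interact. The gap is therefore at least $1/2$, and the gains of Lemma 1 add.

For Theorem 1, take the balls as cells, rooted at their centres. Then $\|J\|\le\Delta$, and each ball contributes at least $\frac78(4\lambda/9)^{2r}\ge(\lambda/3)^{2r}$. ∎

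### A.2 Proof of Theorem 2

#### A.2.1 The Kirkwood–Thomas expansion

At each site fix an eigenbasis $|0\rangle,\dots,|d-1\rangle$ of $h_x$ with $h_x|0\rangle=0$. Let $|\Omega\rangle=|0\cdots0\rangle$ and $q_x=\mathbf 1-|0\rangle\langle0|_x$.

A *letter* is an operator $|i\rangle\langle j|$ with $(i,j)\ne(0,0)$. A *monomial* $w$ is a product of letters on distinct sites, and $|w|$ is their number. The monomials, including $\mathbf 1$, form a basis of the operators. Define
$$\Big\|\sum_wc_ww\Big\|_*=\sum_w|c_w|\,d^{|w|}.$$
This norm dominates the operator norm and is invariant under adjoints. It is also submultiplicative. Indeed, a product of two letters at one site is zero, a letter, or $|0\rangle\langle0|=\mathbf 1-\sum_{i\ge1}|i\rangle\langle i|$, which has norm $1+(d-1)d\le d^2$.

A *creation monomial* is a monomial other than $\mathbf 1$ whose letters all have the form $|i\rangle\langle0|$. A *creation operator* is a linear combination of these. Creation monomials commute, and two with overlapping supports multiply to zero. For a creation operator $T$, let $T_x$ and $T_e$ be the parts made of the monomials that meet the site $x$ and the edge $e$, respectively.

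The next lemma is the expansion of [KT83, Yar04, BDL08]. We include the proof to cover qudits and our norm.

**Lemma 2.** *There are $\lambda_1=\lambda_1(d,\Delta)>0$ and creation operators $T^{(m)}$, $m\ge1$, with the following properties. Each monomial of $T^{(m)}$ is supported in an $m$-animal, and*
$$\sum_{m\ge1}\lambda_1^m\max_x\|T_x^{(m)}\|_*\le\tfrac15. \tag{2}$$
*For $0\le\lambda\le\lambda_1$ and $T=\sum_m\lambda^mT^{(m)}$, the vector $\psi=e^T|\Omega\rangle$ is an eigenvector of $H$.*

*Proof.* The commutator with $H_0$ multiplies a creation monomial $w$ by a number that is at least $|w|$. Hence $e^{-T}H_0e^T=H_0+[H_0,T]$. Let $\Pi$ keep the creation monomials in the expansion of an operator. All other monomials except $\mathbf 1$ annihilate $|\Omega\rangle$, so $\psi$ is an eigenvector provided that
$$[H_0,T]=-\lambda\sum_e\Pi\big(e^{-T_e}v_e\,e^{T_e}\big).$$
This equation defines the $T^{(m)}$ recursively.

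Since $T_e^3=0$, each term on the right comes from a product of a monomial of $v_e$ with $s\le4$ creation monomials $w_1,\dots,w_s$ that meet $e$. For given $s$, the numerical coefficients have total absolute value at most $\binom4s$. Let $w$ be a creation monomial in the expansion of such a product. Its support lies in the union of $e$ and the supports of the $w_l$, which gives the animal property by induction. Outside $e$, every letter of every $w_l$ survives in $w$. Thus $|w_l|\le|w|+2\le3|w|$.

Now sum the terms in which $w$ meets a fixed site $x$. Either $x\in e$, which leaves at most $\Delta$ edges, or $x$ lies in the support of some $w_l$. In the second case, fixing $w_l$ leaves at most $\Delta|w_l|$ edges, and inverting the commutator supplies a factor of at most $3/|w_l|$. Therefore the series $\chi(\zeta)=\sum_m\zeta^m\max_x\|T_x^{(m)}\|_*$ is bounded coefficientwise by
$$c\,\zeta\,(1+2\chi(\zeta))^4,\qquad c=7\Delta d^8,$$
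where we used $\|v_e\|_*\le d^8$. Take $\lambda_1=1/(20c)$. Since $(7/5)^4<4$, induction on the partial sums gives $\chi(\lambda_1)\le1/5$. ∎

Let $\mathcal E$ be the eigenvalue of $\psi$. We will only need that $\mathcal E\ge E_0$. Define
$$O_x=q_x-T_x.$$
We have $\psi=(\mathbf 1+T_x)e^{T-T_x}|\Omega\rangle$ and $O_x(\mathbf 1+T_x)=q_x$. Since $T-T_x$ acts trivially on $x$, it follows that $O_x\psi=0$.

#### A.2.2 The Hamiltonian as a quadratic form

Write $\operatorname{Re}M=(M+M^\dagger)/2$.

**Lemma 3.** *There are a constant $a=a(d,\Delta,h_*)\ge1/\lambda_1$ and operators $K_\alpha$, independent of $\lambda$, such that for $0\le\lambda\le\lambda_1$,*
$$H-\mathcal E=\sum_xO_x^\dagger h_xO_x+\operatorname{Re}\sum_\alpha\lambda^{\ell_\alpha}O_{x_\alpha}^\dagger K_\alpha O_{y_\alpha}. \tag{3}$$
*Here $\ell_\alpha\ge1$, and $K_\alpha$ is supported in an $\ell_\alpha$-animal containing the sites $x_\alpha$ and $y_\alpha$. For every site $x$ and every $\ell\ge1$,*
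$$\sum_{\alpha:\ \ell_\alpha=\ell,\ x\in\{x_\alpha,y_\alpha\}}\|K_\alpha\|\le a^\ell. \tag{4}$$
*Moreover, $\mathcal E=\sum_{\ell\ge1}\lambda^\ell\mathcal E^{(\ell)}$ with $|\mathcal E^{(\ell)}|\le na^\ell$.*

*Proof.* Call a series $M=\sum_{\ell\ge1}\lambda^\ell M^{(\ell)}$ *rooted at $z$* if each monomial of $M^{(\ell)}$ is supported in an $\ell$-animal containing $z$. Put $[M]=\sum_\ell\lambda_1^\ell\|M^{(\ell)}\|_*$. We have
$$H-\sum_zO_z^\dagger h_zO_z=\sum_zR_z,\qquad R_z=\frac\lambda2\sum_{e\ni z}v_e+h_zT_z+T_z^\dagger h_z-T_z^\dagger h_zT_z .$$
Each $R_z$ is rooted at $z$, and $[R_z]\le c_1$ for a constant $c_1=c_1(d,\Delta,h_*)\ge1$.

*Extracting the quadratic terms.* Call a monomial *mixed* if it is not $\mathbf 1$, a creation monomial, or the adjoint of one. For each mixed $w$, fix sites $x,y$ in its support, possibly equal, with $q_xw=w=wq_y$. Define
$$\Gamma w=O_x^\dagger wO_y,\qquad\Phi w=w-\Gamma w=T_x^\dagger w+wT_y-T_x^\dagger wT_y .$$
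Let both maps vanish on the other monomials, and extend them linearly.

The map $\Phi$ preserves the property of being rooted at $z$. By (2), it satisfies $[\Phi M]\le(\frac25+\frac1{25})[M]\le\frac12[M]$. Hence $M_z=\sum_{j\ge0}\Phi^jR_z$ is rooted at $z$, and $[M_z]\le2c_1$.

Now $R_z=M_z-\Phi M_z$ equals $\Gamma M_z$ plus the unmixed part of $M_z$. Summing over $z$ and taking Hermitian parts gives
$$H=\sum_xO_x^\dagger h_xO_x+\operatorname{Re}\sum_z\Gamma M_z+\eta+F+F^\dagger, \tag{5}$$
where $\eta$ is a real number and $F$ is a creation operator.

*The remaining terms vanish.* Applying (5) to $\psi$ gives $(\eta-\mathcal E+F+F^\dagger)\psi=0$. Any monomial $w$ that is neither $\mathbf 1$ nor a creation monomial satisfies $w=wq_y$ for some $y$. Hence $w\psi=wT_y\psi$, and $\|wT_y\|_*\le\frac15\|w\|_*$.

Start from $F^\dagger$ and repeat this substitution on all such monomials. In the limit we obtain $F^\dagger\psi=F'\psi$, where $F'$ is a combination of $\mathbf 1$ and creation monomials, and
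$$\|F'\|_*\le\sum_{j\ge1}5^{-j}\|F\|_*=\tfrac14\|F\|_* .$$
The operator $\eta-\mathcal E+F+F'$ annihilates $\psi$ and commutes with $e^T$, so it annihilates $|\Omega\rangle$. Its monomials send $|\Omega\rangle$ to distinct basis vectors, so the operator is zero. Comparing creation parts gives $\|F\|_*\le\frac14\|F\|_*$. Thus $F=F'=0$ and $\eta=\mathcal E$.

*The bounds.* Let the $K_\alpha$ be the mixed monomials of all the $M_z^{(\ell)}$, with their coefficients. Then (5) is (3). Only roots $z\in B_\ell(x)$ contribute to the sum in (4), which is therefore at most $2c_1(\Delta+1)^\ell\lambda_1^{-\ell}$. Similarly, $|\mathcal E^{(\ell)}|\le2c_1n\lambda_1^{-\ell}$. We may take $a=2c_1(\Delta+1)/\lambda_1$. ∎

#### A.2.3 Truncation and the hierarchy bound

Fix $k\ge1$ and put $r=\lfloor k/2\rfloor$.

**Lemma 4.** *Let $\mathcal C$ have depth at least $k$. If $X$ is an $m$-animal containing $y$, with $s\le r$ and $m+s\le k$, then $X\cup B_s(y)$ lies in a cluster.*

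*Proof.* Suppose first that $m+s\le2r$. Take a spanning tree of $X$ and attach an auxiliary path of length $s$ at $y$. The resulting tree has at most $2r$ edges, so it has a vertex $z$ within distance $r$ of all its vertices. If $z$ lies on the auxiliary path, then $y$ has the same property, because $s\le r$. We may therefore assume that $z\in X$. Then $X\subseteq B_r(z)$ and $\operatorname{dist}(z,y)+s\le r$, which gives $X\cup B_s(y)\subseteq B_r(z)$.

Otherwise $m+s=k=2r+1$. The case $X=\{y\}$ is immediate. In the remaining case, delete a leaf $y'\ne y$ of the spanning tree and apply the first part. This gives $X\cup B_s(y)\subseteq B_r(z)\cup\{y'\}$ with $y'\in B_{r+1}(z)$. ∎

*Proof of part 1.* Let $\theta=a\lambda$, and assume that $\theta\le1/3$. A feasible family of marginals defines a linear functional $\omega$ on sums of operators supported in clusters. Put $\|M\|_\omega=\omega(M^\dagger M)^{1/2}$. On the operators supported in any one cluster, this is a seminorm satisfying
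$$\|M\|_\omega\le\|M\|,\qquad|\omega(M^\dagger KM')|\le\|K\|\,\|M\|_\omega\|M'\|_\omega. \tag{6}$$

Write $O_{x,0}=q_x$, $O_{x,i}=-\lambda^iT_x^{(i)}$ for $i\ge1$, and $O_{x,\le s}=\sum_{i\le s}O_{x,i}$. Each $O_{x,i}$ is a sum of operators supported in $i$-animals containing $x$, whose norms sum to at most $\theta^i$. In particular, $O_{x,\le s}$ is supported in $B_s(x)$. Define $\beta_x=\|O_{x,\le r}\|_\omega$. Then
$$\|O_{x,\le s}\|_\omega\le\beta_x+2\theta^{s+1}\qquad(0\le s\le r). \tag{7}$$

Regard the first sum in (3) as further terms $\alpha$, with $\ell_\alpha=0$ and $K_\alpha=h_x$. Then (4) holds for all $\ell\ge0$ with right-hand side $h_*a^\ell$. Both sides of (3) are convergent power series in $\lambda$, so we may keep the terms of order at most $k$:
$$H-\mathcal E_{\le k}=\operatorname{Re}\sum_\alpha\lambda^{\ell_\alpha}\sum_{i+j+\ell_\alpha\le k}O_{x_\alpha,i}^\dagger K_\alpha O_{y_\alpha,j},\qquad\mathcal E_{\le k}=\sum_{\ell\le k}\lambda^\ell\mathcal E^{(\ell)}.$$
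We apply $\omega$ to this identity. Dropping the subscript $\alpha$, we split the pairs $(i,j)$ into three classes. The classes are disjoint because $k\le2r+1$.

**(a) Pairs with $i+\ell\le r$ and $j\le r$.** These occur only when $\ell\le r$. They sum to $\lambda^\ell O_{x,\le r-\ell}^\dagger KO_{y,\le r}$, which is supported in $B_r(y)$.

For $\ell=0$ the expectation is at least $\beta_x^2$, since $h_x\succeq q_x$ and $q_xO_{x,\le r}=O_{x,\le r}$. For $\ell\ge1$, by (6) and (7), its absolute value is at most
$$\lambda^\ell\|K\|\,(\beta_x+2\theta^{r-\ell+1})\,\beta_y .$$
Use (4), the inequality $2\beta_x\beta_y\le\beta_x^2+\beta_y^2$, and $\sum_{\ell\ge1}\theta^\ell\le1/2$. The total contribution of this class is then at least
$$\sum_z\big(\tfrac12\beta_z^2-2r\,\theta^{r+1}\beta_z\big).$$

**(b) Pairs with $i+\ell>r$.** For fixed $i$ these sum to $\lambda^\ell O_{x,i}^\dagger KO_{y,\le s}$, where $s=k-\ell-i\le r$. Expand $O_{x,i}$ over animals. Each resulting term is supported in $X\cup B_s(y)$ for an $(i+\ell)$-animal $X$ containing $y$. This set lies in a cluster by Lemma 4. By (6) and (7), the expectation of the sum has absolute value at most
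$$\lambda^\ell\|K\|\,\theta^i\,(\beta_y+2\theta^{s+1}).$$
Summing over $\alpha$ with $\ell$ and $i$ fixed gives at most $h_*\sum_z(\theta^{r+1}\beta_z+2\theta^{k+1})$. There are at most $(k+1)^2$ pairs $(\ell,i)$.

**(c) Pairs with $j>r$.** For fixed $j$ these sum to $\lambda^\ell O_{x,\le s}^\dagger KO_{y,j}$, where $s=k-\ell-j\le r$. The estimate of (b) applies with $x$ and $y$ exchanged.

Put $L_k=4h_*(k+1)^2$. Adding the three classes and minimising over each $\beta_z$ gives
$$\omega(H)-\mathcal E_{\le k}\ge\sum_z\big(\tfrac12\beta_z^2-L_k\theta^{r+1}\beta_z-L_k\theta^{k+1}\big)\ge-nL_k^2\,\theta^{k+1},$$
where we used $2r+2\ge k+1$. By Lemma 3, $\mathcal E_{\le k}\ge\mathcal E-2n\theta^{k+1}\ge E_0-2n\theta^{k+1}$. Therefore
$$E_0-\omega(H)\le n(L_k^2+2)(a\lambda)^{k+1}.$$
Since $L_k$ is polynomial in $k$, this is at most $n(A\lambda)^{k+1}$ for a suitable $A\ge3a$. ∎

*Proof of part 2.* Let $\omega$ be feasible in Definition 4. Then $\|\cdot\|_\omega$ is a seminorm on all of $\mathcal P_k$, and the Cauchy–Schwarz inequality holds there.

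In every use of (6) above, the operators $M$, $M'$ and $KM'$ belong to $\mathcal P_k$. So does $(\|K\|^2-K^\dagger K)^{1/2}M'$, because the square root is supported in the same animal as $K$. Hence $\|KM'\|_\omega\le\|K\|\,\|M'\|_\omega$.

The same square-root argument gives $\|M\|_\omega\le\|M\|$ whenever $M$ is supported in one $k$-animal, which is the only case used. Finally, $(h_x-q_x)^{1/2}O_{x,\le r}\in\mathcal P_k$, which gives the bound for $\ell=0$ in (a). The proof of part 1 thus applies unchanged. ∎

### A.3 Proof of Theorem 3

*Part 1.* Divide the half-space $x_1\ge1$ into consecutive slabs perpendicular to the first axis. The $j$-th slab has width $2r_j+1$, where $2^{r_j-1}$ is the largest power of two dividing $j$. Tile that slab by cubes of side $2r_j+1$. Take the ball of radius $r_j$ at the centre of each cube as a cell, and use the Hamiltonian of Section A.1.

The value $r_j=r$ has frequency $2^{-r}$, so the mean width of a slab is $5$. As $L\to\infty$, the number of complete cells of radius $r$ per site tends to
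$$\frac{2^{-r}}{5(2r+1)^{D-1}}\ge(10\cdot3^{D-1})^{-r}.$$
For $r=r(t)$, none of these cells lies in a cluster. Use the pseudo-state of Lemma 1 on each of them and a ground state on the rest of the box. Each such cell gains at least $(\lambda/3)^{2r}$, which proves the bound. The formula for $r(t)$ follows from $\mathrm{vol}(r)=(2r)^D/D!+O(r^{D-1})$.

*Part 2.* Number the leaves from $0$ to $b^L-1$, from left to right. For each $r\ge1$, take as cells the complete subtrees of height $r$ at the bottom of the tree whose leaves all have numbers in $[2^{-r}b^L,2^{1-r}b^L)$. These cells are disjoint, and at least $2^{-r}b^{L-r}-2$ of them have height $r$. Their adjacency matrices have norm at most $2\sqrt b$, so Lemma 1 applies.

Let $r=\lceil\log_b(2t)\rceil$. A cluster misses at least $b^r/2$ leaves of every cell of height $r$. Since $n\le2b^L$, the lower limit of the error per site is at least
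$$\frac{2^{-r}b^{-r}}{2}\cdot\frac78\cdot\frac{b^r}{2}\Big(\frac{4\lambda}9\Big)^{2r}\ge\frac15\Big(\frac\lambda4\Big)^{2r}.$$
The claim follows from $r\le2+\log_bt$. ∎

### A.4 Proof of Theorem 4

**The Hamiltonian.** Each site carries one qubit for a marker $\star$ and one for each binary word $\sigma$ of length $1,\dots,D$. Let $a_{\star,x}$ and $a_{\sigma,x}$ be the lowering operators, and let $H_0=N$ be the total occupation number. In terms of the unit vectors $\mathbf e_j$, assign a step to each word:
$$\delta_0=\mathbf e_1,\quad\delta_1=\mathbf e_1-\mathbf e_2,\qquad\delta_{\sigma0}=\mathbf e_j,\quad\delta_{\sigma1}=\mathbf e_j+\mathbf e_1\quad(|\sigma|=j-1\ge1).$$
These steps have two properties.

- **(P1)** The steps of two sibling words are not parallel.
- **(P2)** The steps of the $D$ nonempty prefixes of any word of length $D$ are linearly independent.

Define
$$W_1=-\sum_x\Big(\sum_\sigma a^\dagger_{\sigma,x+\delta_\sigma}a_{\sigma,x}+\sum_{1\le|\sigma|<D}a^\dagger_{\sigma0,x}a^\dagger_{\sigma1,x}a_{\sigma,x}+\text{h.c.}\Big),$$
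$$W_2=-\sum_x\big(a^\dagger_{\star,x}a^\dagger_{0,x}a^\dagger_{1,x}+\text{h.c.}\big).$$
The moves of $W_1$ are hops, splits and merges. The inequality $\pm(P^\dagger Q+Q^\dagger P)\preceq P^\dagger P+Q^\dagger Q$ gives $\pm W_1\preceq4N$. Since $\lambda\le1/8$, we have $H':=N+\lambda W_1\succeq N/2$ on every box.

Given $t$, set
$$R=\lfloor2t^{1/D}\rfloor+1,\quad\tau=\lambda^{2^{D+2}R},\quad\ell=\lceil128\,\tau^{-2}\rceil,\quad\nu=\ell^D,\quad\kappa=\frac{\tau^2}{256\,\nu}.$$

**A trial state on one cube.** Let $\Lambda$ be a cube of side $\ell$, with ground state energy $E_\Lambda$ and empty state $|\varnothing\rangle$. Put
$$|s\rangle=-W_2|\varnothing\rangle,\qquad|\phi\rangle=H'^{-1}|s\rangle,\qquad\gamma=\langle s|\phi\rangle,$$
where the inverse is taken on $|\varnothing\rangle^\perp$. Then $\gamma\le2\nu$ and $\|\phi\|^2\le4\nu$. Also $\langle\phi|W_2|\phi\rangle=0$, because $W_2$ changes the number of markers. The unit vector $\psi$ proportional to $|\varnothing\rangle+\kappa|\phi\rangle$ therefore has energy
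$$-\frac{\kappa^2\gamma}{1+\kappa^2\|\phi\|^2}\le-\kappa^2\gamma+8\kappa^4\nu^2.$$
The compression of $\kappa W_2$ to $|\varnothing\rangle^\perp$ is at least $-2\kappa\nu H'$. Completing the square gives
$$E_\Lambda\ge-\frac{\kappa^2\gamma}{1-2\kappa\nu}\ge-\kappa^2\gamma-8\kappa^3\nu^2.$$
Thus $\psi$ has nonpositive energy, which exceeds $E_\Lambda$ by at most $16\kappa^3\nu^2$.

**Locating the marker.** The series $H'^{-1}=\sum_{j\ge0}(-\lambda N^{-1}W_1)^jN^{-1}$ converges, and its terms have nonnegative entries in the occupation basis. So $\phi$ is supported on configurations that are reachable by moves of $W_1$ from a triple $\star,0,1$ at some site $x$.

Every such configuration has the following form. The marker is at $x$. The other particles are the leaves of a binary tree of words, rooted at the empty word, in which each internal node has both children. The nodes have positions $z_\sigma$, with the root at $x$ and each particle at the position of its leaf, such that
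$$z_{\sigma c}\in z_\sigma+\mathbb Z\,\delta_{\sigma c}\qquad(c=0,1).$$
Hops and splits clearly preserve this form. Merges preserve it because, by (P1), two siblings can meet only at the position of their parent.

Call a configuration of this form *complete* if it contains all $2^D$ words of length $D$. It then contains nothing else except the marker. By (P1), the positions of two siblings determine the position of their parent. Hence the positions of the $2^D$ particles determine the position of the marker.

**A pseudo-state on one cube.** Let $\Lambda^\circ$ be obtained by removing $DR$ layers from each face of $\Lambda$. Since $\ell\ge4D^2R$, we have $|\Lambda^\circ|\ge\nu/2$. Fix $S\subseteq\Lambda$ with $|S|\le t$, and fix $x\in\Lambda^\circ$.

Start from the triple at $x$. Let each particle hop forward an independent, uniformly random number of times in $\{0,\dots,R-1\}$, and then split if it can. By (P2), each final particle is uniformly distributed over $R^D>2^Dt$ sites. By the union bound, some outcome has all $2^D$ final particles outside $S$.

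This outcome is reached in $j\le(2^{D+1}-2)R$ moves, with at most $2^D+1\le1/\lambda$ particles present throughout. Its amplitude in $\phi$ is therefore at least $\lambda^{2j+1}\ge\tau$.

Let $\xi_x$ be the restriction of this complete configuration to $\Lambda\setminus S$. It has only one extension in the support of $\psi$, and the $\xi_x$ are distinct for distinct $x$. On $S$, that extension agrees with the configuration $|\star_x\rangle$ that consists of a single marker at $x$. Take the partial trace over $\Lambda\setminus S$ in the occupation basis and keep only the terms $\xi_x$. Since $1+\kappa^2\|\phi\|^2\le2$, we find
$$\operatorname{Tr}_{\Lambda\setminus S}|\psi\rangle\langle\psi|\succeq p\sum_{x\in\Lambda^\circ}\operatorname{Tr}_{\Lambda\setminus S}|\star_x\rangle\langle\star_x|,\qquad p=\tfrac12\kappa^2\tau^2 .$$
Consequently,
$$\rho_\Lambda=\frac{|\psi\rangle\langle\psi|-p\sum_{x\in\Lambda^\circ}|\star_x\rangle\langle\star_x|}{1-p|\Lambda^\circ|}$$
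is a pseudo-state. Each $|\star_x\rangle$ has mean energy $1$, so the energy of $\rho_\Lambda$ is at most
$$E_\Lambda+16\kappa^3\nu^2-\tfrac14\kappa^2\tau^2\nu. \tag{8}$$
We also have $\operatorname{Tr}(\rho_\Lambda a_{\sigma,x})=0$ for every word $\sigma$. Indeed, deleting one leaf from a reachable configuration gives neither a reachable configuration nor the empty one.

**Large boxes.** On $[1,L]^D$ we have $\kappa W_2\succeq-N/4-4\kappa^2n$, and hence $H\succeq N/4-4\kappa^2n$. Since $E_0\le0$, a ground state has $\langle N\rangle\le16\kappa^2n$. The absolute values of its hopping energies therefore sum to at most $2\lambda\langle N\rangle\le4\kappa^2n$.

A randomly shifted grid of cubes of side $\ell$ cuts each hopping term with probability at most $2/\ell$. For some shift, the pieces $\Lambda$ of the box thus satisfy
$$E_0\ge\sum_\Lambda E_\Lambda-\frac{8\kappa^2n}{\ell}. \tag{9}$$

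Take the tensor product of $\rho_\Lambda$ on the full cubes and of ground states on the incomplete pieces at the boundary. In this pseudo-state, every cut hopping term that touches a full cube has expectation zero. There are only $o(n)$ other cut terms. Combining (8) and (9) gives
$$\liminf_{L\to\infty}\frac{E_0-f_t^*}{n}\ge\kappa^2\Big(\frac{\tau^2}4-16\kappa\nu-\frac8\ell\Big)\ge\frac{\kappa^2\tau^2}{8}.$$
By the choice of parameters, the right-hand side is at least $\lambda^{Ct^{1/D}}$ for a constant $C$ depending only on $D$. ∎
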